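# The Price of Balancing Rates and Variance: A Sharp Iteration–Sample Frontier for Non-Convex SGD with Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic gradient descent (SGD) tuned to a target $\epsilon$ makes the expected squared gradient at most $\epsilon$ using $O(\epsilon^{-1})$ iterations and $O(\epsilon^{-2})$ samples. We determine how closely one schedule can match both counts for all $\epsilon$. We consider non-convex objectives with $L$-Lipschitz gradients in any fixed dimension, additive isotropic Gaussian noise, and predetermined schedules with nonincreasing step-size at most $1/L$ and nondecreasing batch-size. For $a,b\ge0$, some such schedule uses $O(\epsilon^{-1}\log^a(1/\epsilon))$ iterations and $O(\epsilon^{-2}\log^b(1/\epsilon))$ samples if and only if $4a+b>1$. With a constant step-size the condition becomes $b>1$, so growing the batch cannot replace decaying the step. The prior two scale adaptive scheme of Gao, Koppel and Ribeiro has exact exponents $(1,2)$. The frontier comes from a sixth-power law: with step-size $\alpha$ and batch-size $n$, the largest sustained increase of the expected objective per iteration is of order $\alpha^6/n$, up to powers of $\log(1/\alpha)$. The usual descent inequality allows $\alpha^2/n$.

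**Index Terms.** Stochastic gradient descent, batch-size schedules, non-convex optimization, lower bounds, Langevin algorithm.

## I. Introduction

The noise in SGD can be suppressed by shrinking the step-size [2] or by enlarging the mini-batch [3]. The first choice costs iterations and the second costs samples. In the diffusion approximation the noise level depends only on the ratio of the two parameters, which suggests keeping the step-size large and letting the batch grow [4].

Gao, Koppel and Ribeiro [1] develop this idea into the two scale adaptive (TSA) scheme. It holds the step-size at $1/L$ and enlarges the batch at times computed from the problem constants, without reference to a target accuracy. For non-convex objectives they prove an $O(\log k/k)$ rate for its "prior" version and leave the sample complexity open. SGD tuned to a known accuracy has no such logarithm [5]. We ask how much of this loss a better schedule can recover in iterations and samples simultaneously. We study additive isotropic Gaussian noise, the simplest model behind the exchange of step-size for batch-size.

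Known lower bounds do not answer the question. Drori and Shamir [6] and Arjevani et al. [7] prove $\Omega(\epsilon^{-2})$ sample bounds, which tuned SGD attains. Their non-convex examples use growing dimension and specially designed noise, while the Gaussian example in [6] is a convex quadratic. We borrow from [6] the idea that noise can raise the objective and so prolong the descent. Kornowski and Shamir [8] prove a logarithmic cost of an unknown horizon in a different setting, the last iterate on nonsmooth convex problems.

With Gaussian noise, SGD is the unadjusted Langevin algorithm at a temperature $T$ proportional to $\alpha/n$. The quantity that decides our question is the rate at which this algorithm can keep raising the objective. With $L=1$, the descent inequality allows $O(\alpha T)$ per iteration. The entropy analyses in [9], [10] allow $O(\alpha^2T)$ per iteration for the free energy. For smoother potentials at fixed temperature, the entropy production is $O(\alpha^3)$ per iteration [11]. We prove that in fixed dimension the correct rate is $\alpha^5T$, up to logarithms, assuming only a Lipschitz gradient. The matching example is a Brownian ratchet [12] powered by the finite step-size.

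Section II fixes the model. Section III proves the upper bound on the rate and presents the ratchet. Section IV converts ratchets into objectives on which SGD is slow. Section V derives the complexities in Table I, and Section VI concludes.

**Table I.** Worst-case costs under Assumptions 1–3, with $\ell=\log(1/\epsilon)$ and $a,b\ge0$.

| Schedule | Needs $\epsilon$ | Iterations | Samples |
|---|---|---|---|
| Tuned constant parameters [5] | yes | $\Theta(\epsilon^{-1})$ | $\Theta(\epsilon^{-2})$ |
| Prior TSA (Corollary 2) | no | $\Theta(\epsilon^{-1}\ell)$ | $\Theta(\epsilon^{-2}\ell^2)$ |
| Constant step-size: possible iff $b>1$ | no | $O(\epsilon^{-1}\ell^a)$ | $O(\epsilon^{-2}\ell^b)$ |
| General: possible iff $4a+b>1$ | no | $O(\epsilon^{-1}\ell^a)$ | $O(\epsilon^{-2}\ell^b)$ |

## II. Problem Formulation

We minimize $F(x)=\mathbb E f(x,\xi)$ over $\mathbb R^d$. The dimension $d\ge1$ and the constants $L,D,w>0$ are fixed.

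**Assumption 1.** The gradient $\nabla F$ is $L$-Lipschitz.

**Assumption 2.** Sample gradients are $\nabla F(x)+\xi$, with independent $\xi\sim\mathcal N(0,(w/d)I)$.

**Assumption 3.** The schedule is deterministic. The step-sizes $\alpha_k\in(0,1/L]$ are nonincreasing, and the integer batch-sizes $n_k\ge1$ are nondecreasing.

Assumption 2 is a special case of the variance bound in [1]. TSA satisfies Assumption 3 because its switching times do not depend on the samples.

Rescaling $x$ changes only constants, so **we take $L=1$ from now on**. Mini-batch SGD is then

$$x_{k+1}=x_k-\alpha_k\nabla F(x_k)+\sqrt{2\alpha_kT_k}\,Z_k,\qquad T_k=\frac{\alpha_kw}{2dn_k},\tag{1}$$

with independent standard Gaussian vectors $Z_k$. The temperature $T_k$ is nonincreasing. Smoothness gives the descent inequality

$$\mathbb EF(x_{k+1})\le\mathbb EF(x_k)-\frac{\alpha_k}2\,\mathbb E|\nabla F(x_k)|^2+d\alpha_kT_k.\tag{2}$$

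Write $\tau_k=\sum_{i<k}\alpha_i$ and $N_k=\sum_{i<k}n_i$. We use the worst case of the criterion in [1],

$$\mathcal E(k)=\sup_{F,\,x_0}\ \min_{0\le i<k}\mathbb E|\nabla F(x_i)|^2,$$

where $F$ satisfies Assumption 1 and $F(x_0)-\inf F\le D$.

**Definition 1.** A schedule *attains* $(a,b)\in[0,\infty)^2$ if there is a constant $C$ such that, for every sufficiently small $\epsilon>0$, some $k$ satisfies

$$\mathcal E(k)\le\epsilon,\qquad k\le C\epsilon^{-1}\log^a(1/\epsilon),\qquad N_k\le C\epsilon^{-2}\log^b(1/\epsilon).$$

The schedule may depend on $d,D,w$, but not on $\epsilon$.

## III. Noise Accumulation in Non-Convex Problems

Summing (2) charges $d\alpha T$ at every iteration. Our first result shows that very little of this charge can accumulate. In this section $F$ need not be bounded below.

**Theorem 1.** *Under Assumptions 1–2, run (1) with constant $\alpha\in(0,1]$ and $T>0$. There is a constant $C$, depending only on $d$, such that for all $x_0$ and $k\ge1$,*

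$$\mathbb EF(x_k)-F(x_0)\le CT\Big(k\,\alpha^5\log^C\frac e\alpha+\log\frac{ek}\alpha\Big).\tag{3}$$

*Proof.* See Appendix A.

Since $T$ is proportional to $\alpha/n$, the term linear in $k$ has coefficient $\alpha^6/n$ up to logarithms. The next construction shows that this power is correct. It is a periodic potential with a slight upward tilt, which the iterates climb.

**Proposition 1.** *There are absolute constants $c_1\in(0,1]$ and $C_1$ with the following property. For every $\alpha\in(0,1]$ and $T>0$ there is a 1-Lipschitz function $R:\mathbb R\to\mathbb R$ such that*

$$|R|\le2\sqrt T,\qquad\Big|\int_x^{x'}R-c_1\alpha^2\sqrt T\,(x'-x)\Big|\le3T\quad\text{for all }x,x'.\tag{4}$$

*Let $\alpha_i\in[\alpha/2,\alpha]$ and $T_i\in[T/2,T]$ be nonincreasing, and let $y_{i+1}=y_i-\alpha_iR(y_i)+\sqrt{2\alpha_iT_i}Z_i$ start at any point. Then $\mathbb E[y_j-y_0]\ge(c_1\alpha^3j-C_1)\sqrt T$. Moreover, for $s\ge1$, with probability at least $1-e^{-s}$,*

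$$y_j-y_0\ge\big(c_1\alpha^3j-C_1\alpha^{-2}s\big)\sqrt T\quad\text{for all }j.\tag{5}$$

*Proof.* See Appendix B.

**Corollary 1.** *For every constant $\alpha\in(0,1]$ and $T>0$, some $F$ satisfying Assumption 1 has $\mathbb EF(x_k)-F(x_0)\ge c_1^2\alpha^5Tk-(C_1+3)T$ for all $k$.*

*Proof.* Take a primitive of $R$ in the first coordinate, and combine (4) with the bound on the mean displacement. ∎

The fifth power is the product of a slope of order $\alpha^2$ and a speed of order $\alpha^3$.

## IV. Hard Objectives for a Given Schedule

Quadratics supply two elementary bounds.

**Proposition 2.** *Under Assumptions 1–3, $\mathcal E(k)\ge D/(4\tau_k+2)$ and $\mathcal E(k)\ge\min\{2D,T_k\}$.*

*Proof.* Use $F(x)=\lambda x^2/2$ in the first coordinate, with $x_0=\sqrt{2D/\lambda}$. For $\lambda=1/(2\tau_k+1)$ and $i<k$, we have $\mathbb Ex_i\ge(1-\lambda\tau_k)x_0\ge x_0/2$. This gives the first bound. For $\lambda=1$ and $i<k$, we have $\mathbb Ex_{i+1}^2\ge(1-\alpha_i)^2\mathbb Ex_i^2+2\alpha_iT_k$. Induction gives the second. ∎

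Together with (2), this gives the first row of Table I.

For a stronger bound, we place ratchets end to end, each matched to one portion of the schedule. SGD climbs them and reaches the top of a long slope, on which the gradient stays away from zero. Call a schedule *regular* if, for some $A$ and all large $i$,

$$\alpha_i\ge(\log i)^{-A},\qquad i^{-3}\le T_i\le i^{-1/2}.\tag{6}$$

**Proposition 3.** *Under Assumptions 1–3, fix a regular schedule. The following holds for all sufficiently large $m$. Suppose that $k>m$, $K\ge k^{30}$, $\log K\le(\log m)^2$, and*

$$H:=c_1^2\sum_{i=m}^{k-1}\alpha_i^5T_i\ge64T_0.$$

*Then $\mathcal E(K)\ge H/(4\tau_K)$. The hard objective depends on one coordinate only.*

*Proof.* See Appendix C.

The height $H$ gained from the noise takes the place of the initial gap $D$ in Proposition 2. Regularity will cost nothing, since every schedule that attains some pair $(a,b)$ is regular.

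## V. Performance Analysis

### A. Varying Step-Size and Batch-Size

Our schedule keeps the two time-scales of TSA but changes both parameters between stages. For integer stages $t\ge\max\{1,2a\}$, use

$$\text{step-size }t^{-a},\qquad\text{batch-size }\lceil t^{b-a}2^t\rceil,\qquad\text{duration }\lceil t^a2^t\rceil.\tag{7}$$

**Theorem 2.** *Under Assumptions 1–3, a pair $(a,b)\in[0,\infty)^2$ is attained by some schedule if and only if $4a+b>1$. In that case (7) attains it.*

*Proof.* See Appendix D.

In particular, no schedule in this class matches tuned SGD in both costs. Either cost can be matched alone. Matching the sample count is possible with iteration overhead $\log^a(1/\epsilon)$ exactly when $a>1/4$.

**Remark 1.** The full strength of Theorem 1 is needed. With $\alpha$ or $\alpha^2$ in place of $\alpha^5$ in (3), the analysis of (7) would require $b>1$ or $a+b>1$, respectively.

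### B. Constant Step-Size

**Theorem 3.** *Under Assumptions 1–3, a pair $(a,b)\in[0,\infty)^2$ is attained by some schedule with constant step-size if and only if $b>1$.*

*Proof.* See Appendix D.

Thus a polylogarithmic decay of the step-size removes a sample overhead that batch growth alone cannot remove within polylogarithmic iteration overhead. We can also locate TSA exactly.

**Corollary 2.** *Under Assumptions 1–3, a constant step-size and $n_k=\Theta(k)$ give $\mathcal E(K)=\Theta(\log K/K)$. In particular, the non-convex prior TSA of [1], with either growth rule, needs $\Theta(\epsilon^{-1}\log(1/\epsilon))$ iterations and $\Theta(\epsilon^{-2}\log^2(1/\epsilon))$ samples in the worst case.*

*Proof.* Here $T_i=\Theta(1/i)$, so summing (2) gives the upper bound, as in [1]. For the lower bound, apply Proposition 3 with $k=\lfloor K^{1/30}\rfloor$ and $m=\lfloor\sqrt k\rfloor$, so that $H=\Theta(\log K)$.

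A stage of prior TSA with batch-size $n$ ends at iteration $\lfloor2Dn/w\rfloor$, and consecutive batch-sizes have bounded ratio. Hence $n_k=\Theta(k)$ and $N_K=\Theta(K^2)$. ∎

The logarithm in [1, Theorem 5] is therefore necessary, even for scalar objectives with Gaussian noise.

## VI. Conclusions

For additive isotropic Gaussian noise in fixed dimension, the inequality $4a+b>1$ describes which logarithmic overheads a predetermined monotone schedule can achieve. The reason is that the noise can raise the objective by order $\alpha^6/n$ per iteration and, up to logarithms, by no more. The constants in our upper bound depend on the dimension, and our hard objectives depend on the horizon. We do not treat non-monotone or sample-dependent schedules, or whether $o(\epsilon^{-2})$ samples are possible with more iterations.

## Appendix A. Proof of Theorem 1

Constants depend only on $d$. Auxiliary symbols are local to each appendix.

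When $\alpha$ exceeds a fixed $\alpha_*(d)>0$, (2) implies (3), so assume that $\alpha$ is small. Replacing $F(x)$ by $F(\sqrt Tx)/T$ reduces to $T=1$. We bound $\mathbb Ee^{(F(x_k)-F(x_0))/2}$. By mollification and Fatou's lemma, we may assume $F\in C^\infty$ with $\|\nabla^2F\|_{\rm op}\le1$.

Let $p$ be the density of $\mathcal N(0,2\alpha I)$, and set

$$S(x)=x-\alpha\nabla F(x),\qquad q(y)=p(y)e^{|y|^2/4},\qquad W=e^{-\alpha|\nabla F|^2/4}.$$

Let $\mathcal A$ be the operator on complex $L^2(dx)$ with kernel

$$\mathcal A(x,y)=p(y-S(x))e^{(F(y)-F(x))/2}=W(x)\,p(y-x)\,e^{[F(y)-F(x)-\nabla F(x)\cdot(y-x)]/2}.$$

The expectation we want is $(\mathcal A^k1)(x_0)$. The bracket is at most $|y-x|^2/2$ in absolute value, and $\int q=1+O(\alpha)$. Therefore

$$0\le\mathcal A(x,y)\le W(x)q(y-x),\qquad\|\mathcal A\psi-W(p*\psi)\|_{L^2}\le C\alpha\|\psi\|_{L^2}.\tag{8}$$

Put $M=10\log(1/\alpha)$. The notation $\tilde O$ hides factors $CM^C$. The main step is the following.

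**Claim.** *If $|z|\ge1$, $\|\psi\|_{L^2}=1$ and $\|z\psi-\mathcal A\psi\|_{L^2}\le\alpha^{21}$, then $|z-1|=\tilde O(\alpha^5)$.*

**Step 1: The claim implies the theorem.** For a suitable $r=1+\tilde O(\alpha^5)$, the claim gives $\|(z-\mathcal A)\psi\|_{L^2}\ge\alpha^{21}\|\psi\|_{L^2}$ whenever $|z|\ge r$. A spectral point of largest modulus is an approximate eigenvalue, so the spectrum lies in $|z|<r$. Cauchy's formula on $|z|=r$ gives $\|\mathcal A^{k-1}\|\le\alpha^{-21}r^k$.

Let $U$ be the cube of half-side $k$ centered at $x_0$. By (8) and Cauchy–Schwarz,

$$(\mathcal A^k1_U)(x_0)\le\|q\|_{L^2}\|\mathcal A^{k-1}\|\,|U|^{1/2}\le C\alpha^{-21-d/4}k^{d/2}r^k.$$

By (8) and an exponential moment bound,

$$(\mathcal A^k1_{U^c})(x_0)\le2d\,e^{-k}\Big(\int q(y)e^{y_1}dy\Big)^k\le2d.$$

Add these estimates and apply Jensen's inequality to obtain (3). It remains to prove the claim.

**Step 2: Removing large gradients.** We use an exponential weight in the manner of Agmon [14]. Let $\theta=\min\{|\nabla F|,M\}$, which is 1-Lipschitz, and let $f=e^\theta|\psi|$. By (8),

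$$(1+\alpha\theta^2/4)|\psi|\le q*|\psi|+2|z\psi-\mathcal A\psi|.$$

Multiply by $e^{2\theta}|\psi|$, integrate, and symmetrize in $x,y$. Since $e^{2M}=\alpha^{-20}$ and $\int f^2\ge1$,

$$\int(1+\alpha\theta^2/4)f^2\le\iint q(x-y)\cosh|x-y|\,f(x)f(y)\,dx\,dy+2\alpha\le(1+C\alpha)\int f^2.$$

Thus $\int\theta^2f^2\le4C\int f^2$. At least half of $\int f^2$ therefore comes from $\{\theta^2\le8C\}$, and so $\int f^2=O(1)$.

It follows that $\psi$ has norm $O(\alpha^{10})$ outside $\Omega=\{|\nabla F|\le M\}$. After truncating and normalizing, we may assume that $\psi$ has compact support in $\Omega$ and that $\|z\psi-\mathcal A\psi\|_{L^2}=O(\alpha^{10})$.

On $\Omega$ we have $W=1+\tilde O(\alpha)$. So (8) gives $z=\int(p*\psi)\bar\psi+\tilde O(\alpha)$, and the integral lies in $[0,1]$. Since $|z|\ge1$,

$$\lambda:=(z-1)/\alpha=\tilde O(1).$$

**Step 3: A differential form of the eigenvalue equation.** Put

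$$\rho=e^{-F},\qquad\|f\|^2=\int|f|^2\rho,\qquad\|h\|_*=\|h/\rho\|,\qquad g=\rho^{-1/2}\psi.$$

Then $\|g\|=1$. From now on, error terms that are functions are measured in $\|\cdot\|$.

Consider the convolution operators $G$ and $B$ with Fourier symbols $e^{-s}$ and $s/(e^s-1)$, where $s=\alpha|\xi|^2$. They satisfy $B(1-G)=-\alpha\Delta G$, and $G$ has kernel $p$. Both kernels are fixed radial Schwartz functions dilated to scale $\sqrt\alpha$.

Multiply both kernels by $\chi(y/\alpha^{1/4})$, where $\chi$ is a smooth radial cutoff equal to 1 on $|y|\le1/2$ and to 0 on $|y|\ge1$. Renormalize $B$ to have mass one, and keep the names $G,B$. These changes are smaller than every power of $\alpha$, together with their derivatives. Hence the kernel of $B(1-G)+\alpha\Delta G$ is supported in $|y|\le2\alpha^{1/4}$ and has $W^{1,1}$ norm $O(\alpha^{20})$. Also,

$$\int|y|^j|B|=O(\alpha^{j/2})\ \ (0\le j\le4),\qquad\int|\nabla B|=O(\alpha^{-1/2}),\qquad\int y_iy_jB=\alpha\delta_{ij}+O(\alpha^{20}).\tag{9}$$

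Let $u=Gg$, which is smooth and compactly supported. If $y\in\Omega$ and $|y-S(x)|\ge\alpha^{1/4}/2$, then $|y-x|\ge\alpha^{1/4}/4$. By (8), truncating $G$ therefore changes the eigenvalue equation by $O(\alpha^{20})$, and

$$zg=u\circ S+O(\alpha^{10}).$$

Setting $v=(u-g)/\alpha$, we obtain

$$\Delta u=Bv+O(\alpha^{19}),\qquad v=\frac{u-u\circ S}\alpha+\lambda g+O(\alpha^9).\tag{10}$$

The gradient of the first error is also $O(\alpha^{19})$.

All functions built from $g$ below are supported within $O(\alpha^{1/4})$ of $\Omega$, where $|\nabla F|\le2M$. For such functions, translation by $O(\alpha^{1/4})$ and composition with $x-t\alpha\nabla F(x)$, $0\le t\le1$, change both norms by bounded factors.

Since $B$ is even and has mass one,

$$(B-1)f(x)=\int B(y)\int_0^1(1-t)(y\cdot\nabla)^2f(x+ty)\,dt\,dy.$$

Integrating by parts once or twice gives

$$\Big|\int((B-1)f)\,h\Big|\le C\alpha\min\big\{\|\nabla f\|\|\nabla h\|_*,\ \|f\|\|\nabla^2h\|_*\big\}.\tag{11}$$

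The second bound extends to non-smooth $f$ by density.

**Step 4: Regularity.** Define

$$\omega=\|\nabla u\|,\qquad\delta=\omega+|\lambda|+\alpha^4,\qquad v_0=\nabla F\cdot\nabla u,\qquad v_1=\nabla^2u[\nabla F,\nabla F].$$

For smooth $f$ supported as above, two integrations by parts give $\|\nabla^2f\|^2\le\|\Delta f\|^2+CM\|\nabla f\|\|\nabla^2f\|$. Hence

$$\|\nabla^2f\|=\tilde O(\|\Delta f\|+\|\nabla f\|).\tag{12}$$

By (10), $v=\tilde O(\delta)$. Then (10) and (12) give $\nabla^2u=\tilde O(\delta)$, and so $\nabla v_0=\tilde O(\delta)$.

Taylor's formula and $g=u-\alpha v$ now give $v=v_0+\lambda u+\tilde O(\alpha\delta)$. Differentiate the first equation in (10), placing the derivative on the kernel $B$ for this last remainder. By (9), $\nabla\Delta u=\tilde O(\delta)$. Applying (12) to each $\partial_iu$ yields $\nabla^3u=\tilde O(\delta)$. One more order of Taylor's formula gives

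$$v=v_0-\tfrac\alpha2v_1+\lambda g+\tilde O(\alpha^2\delta).\tag{13}$$

Let $\varphi=\bar u\rho$ and $\langle f\rangle=\int f\varphi$. Integration by parts gives $\langle\Delta u-v_0\rangle=-\omega^2$. Since $\|u\|=O(1)$, we get $\omega^2=\tilde O(\omega+1)$. Consequently $\delta=\tilde O(1)$, and $\|\nabla^j\varphi\|_*=\tilde O(1)$ for $j\le2$.

By (11) and $u=g+\alpha v$, we have $\langle Bg\rangle=1+\tilde O(\alpha)$ and $\langle Bv_1\rangle=\langle v_1\rangle+\tilde O(\alpha\delta)$. Combining (10) and (13),

$$-\omega^2=\lambda+\langle(B-1)v_0\rangle-\tfrac\alpha2\langle v_1\rangle+\tilde O(\alpha|\lambda|+\alpha^2\delta).\tag{14}$$

The next two steps show that the two bracketed terms nearly cancel.

**Step 5: The first cancellation.** We show that

$$\langle(B-1)v_0\rangle=\frac\alpha2\int v_0\Delta\varphi+\tilde O(\alpha^2\delta).\tag{15}$$

For $0<|y|\le\alpha^{1/4}$, let $\partial$ be the derivative in the unit direction of $y$. Set

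$$\Theta(t)=\int v_0(x+ty)\varphi(x)\,dx,\qquad\Psi(h)=\int\partial v_0(x+h)\,\partial^2\varphi(x)\,dx.$$

Then $\Theta'''(t)=|y|^3\Psi(ty)$. Since $B$ is even, the left side of (15) equals

$$\int B(y)\big[\tfrac12\Theta(1)+\tfrac12\Theta(-1)-\Theta(0)\big]\,dy.$$

Expand the even part of $\Theta$ to second order. By (9), the term $\frac12\Theta''(0)$ gives the main term of (15). The remainder is $\tilde O(\alpha^2\delta)$ provided that

$$\Psi(h)-\Psi(-h)=\tilde O(|h|\delta)\qquad\text{for }|h|\le\alpha^{1/4}.\tag{16}$$

To prove (16), put $f=\partial F$, so that $|\nabla f|\le1$. We have

$$\partial v_0=\nabla f\cdot\nabla u+r_1,\qquad\partial^2\varphi=-(\partial f)\varphi+r_2,$$

where $r_1=\nabla F\cdot\nabla\partial u$ and $r_2=(\partial^2\bar u-2f\partial\bar u+f^2\bar u)\rho$. Step 4 gives $\|\nabla r_1\|=\tilde O(\delta)$ and $\|\nabla r_2\|_*=\tilde O(1)$. The terms of $\Psi$ containing $r_1$ or $r_2$ are therefore $\tilde O(\delta)$-Lipschitz in $h$.

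In the remaining term, replacing $\nabla u(x+h)$ by $\nabla u(x)$ costs $\tilde O(|h|\delta)$. Up to sign, this leaves

$$\Psi_0(h)=\int Y(x)\cdot\nabla f(x+h)\,\partial f(x)\,dx,\qquad Y=\varphi\nabla u,\qquad\|\nabla Y\|_{L^1}=\tilde O(\delta).$$

In $\Psi_0(-h)$, shift $x$ by $h$ and replace $Y(x+h)$ by $Y(x)$, at the same cost. Writing $f_h=f(\cdot+h)-f$, we get

$$\Psi_0(h)-\Psi_0(-h)=\int Y\cdot\big[\nabla f_h\,\partial f-\nabla f\,\partial f_h\big]+\tilde O(|h|\delta).$$

The bracket equals $\nabla(f_h\partial f)-\partial(f_h\nabla f)$. This is the divergence structure of a Jacobian, familiar from compensated compactness [15]. Integrate by parts and use $|f_h|\le|h|$ and $|\nabla f|\le1$. This proves (16), and hence (15).

**Step 6: The second cancellation.** Since $\nabla\varphi=(\nabla\bar u-\bar u\nabla F)\rho$, successive integrations by parts give

$$\begin{aligned}\int v_0\Delta\varphi&=\langle\nabla v_0\cdot\nabla F\rangle+\tilde O(\delta^2)\\&=\langle v_1\rangle+\tfrac12\big\langle\nabla|\nabla F|^2\cdot\nabla u\big\rangle+\tilde O(\delta^2)\\&=\langle v_1\rangle-\tfrac12\big\langle|\nabla F|^2(\Delta u-v_0)\big\rangle+\tilde O(\delta^2).\end{aligned}$$

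By (10) and (13), $\Delta u-v_0=(B-1)v_0+\tilde O(|\lambda|+\alpha\delta)$. The first bound in (11), with $h=|\nabla F|^2\varphi$, therefore gives

$$\int v_0\Delta\varphi=\langle v_1\rangle+\tilde O(\delta^2+|\lambda|+\alpha\delta).\tag{17}$$

**Step 7: Conclusion.** Substituting (15) and (17) into (14),

$$\lambda+\omega^2=\tilde O(\alpha|\lambda|+\alpha\delta^2+\alpha^2\delta).$$

Use $\lambda=\tilde O(1)$, and apply Young's inequality to the term $\alpha^2\omega$. For small $\alpha$ this gives

$$|\lambda+\omega^2|\le\tfrac1{10}(|\lambda|+\omega^2)+\tilde O(\alpha^4).$$

On the other hand, $|1+\alpha\lambda|\ge1$ implies $\operatorname{Re}\lambda\ge-\alpha|\lambda|^2/2\ge-|\lambda|/10$. Hence $|\lambda+\omega^2|\ge\frac12(|\lambda|+\omega^2)$. It follows that $\lambda=\tilde O(\alpha^4)$, which proves the claim. ∎

## Appendix B. Proof of Proposition 1

Let $V(x)=\sin x+\frac12\sin2x$, and let $\oint$ denote integration over one period. Then $|V|\le3/2$, $|V'|\le2$, $|V''|\le3$, and

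$$\oint V'(V'')^2=\oint(\cos x+\cos2x)(\sin x+2\sin2x)^2\,dx=\frac{3\pi}2.$$

**Step 1: Drift in the periodic potential.** We use a weak expansion in the style of Talay and Tubaro [13]. Take a small step-size $\gamma$ and a temperature $\vartheta\in[1/2,1]$. Put $\eta=\gamma\vartheta$, $\beta=-V'/\vartheta$ and $S(x)=x+\eta\beta(x)$. The transition operator of SGD on $V$ is $Ph=(Gh)\circ S$, where $G=e^{\eta\partial^2}$.

Let $u$ have a smooth periodic derivative $p$. Write $G(u\circ S)-u=(G-1)u+G(u\circ S-u)$, and use $s/(1-e^{-s})=1+s/2+s^2/12+\cdots$. As power series in $\eta$,

$$G(u\circ S)-u=\eta\,\frac{e^{\eta\partial^2}-1}{\eta\partial^2}\Big[p'+\Big(1+\frac\eta2\partial^2+\frac{\eta^2}{12}\partial^4\Big)\Big(\beta p+\frac\eta2\beta^2p'+\frac{\eta^2}6\beta^3p''\Big)+O(\eta^3)\Big].\tag{18}$$

All derivatives of $p$ and $\beta$ are bounded, so Taylor's theorem justifies the expansion through order $\eta^3$ with a uniform $O(\eta^4)$ remainder.

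Choose $p=p_0+\eta p_1+\eta^2p_2$, with

$$p_0=e^{V/\vartheta},\qquad p_1=q_1p_0,\qquad q_1=\tfrac34\beta^2-\tfrac12\beta'.$$

We have $p_0'=-\beta p_0$ and $(\beta p_0)''=(\beta''-3\beta\beta'+\beta^3)p_0$. These identities show that the terms of order $1$ and $\eta$ in the bracket vanish. The coefficient of $\eta^2$ is $p_2'+\beta p_2+Q$, where

$$Q=\tfrac12\big[\beta^2p_1'+(\beta p_1)''\big]+\tfrac16\beta^3p_0''+\tfrac14(\beta^2p_0')''+\tfrac1{12}(\beta p_0)''''.$$

Let $\mu=1/p_0$. A periodic $p_2$ makes this coefficient equal to the constant $\nu=\oint\mu Q/\oint\mu$, because the required equation is $(\mu p_2)'=\mu(\nu-Q)$.

To compute $\oint\mu Q$, integrate by parts using $\mu''=(\beta'+\beta^2)\mu$. The four terms of $Q$ contribute, in order,

$$\tfrac12\oint(\beta^2q_1'+\beta\beta'q_1)=\tfrac14\oint\beta\beta'^2,\qquad\tfrac16\oint\beta^5,\qquad-\tfrac14\oint\beta^5,\qquad\tfrac1{12}\oint(\beta^5-5\beta\beta'^2).$$

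Their sum is $-\frac16\oint\beta\beta'^2=\pi/(4\vartheta^3)$. Thus $\nu$ is bounded below by a positive constant, and (18) becomes

$$G(u\circ S)-u=\nu\eta^3+O(\eta^4).$$

Fix $u(0)=p_2(0)=0$, let $\bar p$ be the mean of $p$, and put $h=(u\circ S)/\bar p$. For small $\gamma$, the function $h(x)-x$ is periodic in $x$ and smooth in $(x,\gamma,\vartheta)$. Moreover, for absolute constants $c,C>0$,

$$Ph-h\ge c\gamma^3,\qquad|h(x)-x|+|h'|+|\partial_\gamma h|+|\partial_\vartheta h|\le C.\tag{19}$$

**Step 2: Tilt and varying parameters.** Choose an absolute $\kappa\le1/3$ such that (19) holds for $\gamma\le\kappa$. For such $\gamma$, let $\gamma_i\in[\gamma/2,\gamma]$ and $\vartheta_i\in[1/2,1]$ be nonincreasing, with associated functions $h_i$. Run SGD with derivative $V'+c_0\gamma^2$.

The tilt moves each update by at most $c_0\gamma^3$. For a sufficiently small absolute $c_0\in(0,1]$, (19) gives

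$$\mathbb E[h_i(y_{i+1})\mid y_i]-h_i(y_i)\ge2c_0\gamma^3.$$

Monotonicity of the parameters gives $\sum_i\|h_{i+1}-h_i\|_\infty\le C$. Summing,

$$y_j-y_0\ge2c_0\gamma^3j-C+M_j$$

for a martingale $M_j$ with $M_0=0$.

Each increment of $M$ is conditionally a centered $C\sqrt\gamma$-Lipschitz function of a standard Gaussian. By Gaussian concentration, $\exp(-tM_j-C^2\gamma t^2j/2)$ is a supermartingale. Take $t=2c_0\gamma^2/C^2$. The maximal inequality shows that, with probability at least $1-e^{-s}$, we have $M_j\ge-c_0\gamma^3j-s/t$ for all $j$.

**Step 3: Rescaling.** Define

$$R(x)=\sqrt{\kappa T}\,\Big(V'\big(x\sqrt{\kappa/T}\big)+c_0\kappa^2\alpha^2\Big).$$

This function is 1-Lipschitz and satisfies (4) with $c_1=c_0\kappa^{5/2}$. In the variable $x\sqrt{\kappa/T}$, its chain is that of Step 2 with $\gamma=\kappa\alpha$, $\gamma_i=\kappa\alpha_i$ and $\vartheta_i=T_i/T$. Both displacement bounds follow. ∎

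## Appendix C. Proof of Proposition 3

We work in the first coordinate, with $x_0=0$ and $F(0)=0$. Here $o(1)$ refers to $m\to\infty$, uniformly in the admissible $k$ and $K$.

**Step 1: A comparison principle.** Let $F'$ be 1-Lipschitz. Fix a deterministic path $\pi_i$ on a time interval, a margin $r>0$, and a function $R$ with $F'\le R$ on every $[\pi_i-r,\pi_i]$. At each time $i$, start a chain at $\pi_i$ that uses $R$ in place of $F'$ and the same noise as SGD.

Suppose that each of these chains stays at or above $\pi-r$, and that SGD begins the interval at or above $\pi$. Then SGD stays at or above $\pi-r$ throughout the interval.

To see this, start $z$ on the path and set

$$z_{i+1}=\min\big\{\pi_{i+1},\ z_i-\alpha_iR(z_i)+\sqrt{2\alpha_iT_i}Z_i\big\}.$$

Since its last visit to the path, $z$ has followed one of the auxiliary chains. Hence $z_i\in[\pi_i-r,\pi_i]$, and so $F'(z_i)\le R(z_i)$. The map $x\mapsto x-\alpha_iF'(x)$ is nondecreasing, so induction gives $x_i\ge z_i$.

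**Step 2: The objective.** Split $[m,k)$ greedily into blocks $I_1,\dots,I_J$ on which $\alpha_i$ and $T_i$ remain at least half of their initial values $\alpha^{(j)}$ and $T^{(j)}$. By (6), $J=O(\log k)$. Let $R_j$ be the function of Proposition 1 for $(\alpha^{(j)},T^{(j)})$. Set

$$X_0=0,\qquad X_j=X_{j-1}+c_1(\alpha^{(j)})^3\sqrt{T^{(j)}}\,|I_j|,$$

$$r=4\log K,\qquad\varrho=(J+2)r,\qquad\Gamma=2\sqrt{T_m},\qquad g^2=\frac H{2\tau_K}.$$

The quantities $J$, $r$, $\varrho$ and $1/\alpha_K$ are bounded by powers of $\log m$, whereas $\Gamma\le2m^{-1/4}$. Also $X_J\le k$, $H\le k$ and $\tau_K\ge\sqrt K$. Hence $g\le k^{-7}\le\Gamma$.

Let $\Sigma=\bigcup_{j=0}^J[X_j-\varrho,X_j]$, and define

$$\Phi(x)=\begin{cases}x-\Gamma,&x\le0,\\ \min\{R_j(x),\,-\Gamma+\operatorname{dist}(x,\Sigma)\},&X_{j-1}\le x\le X_j.\end{cases}$$

The pieces agree at every $X_j$, where their value is $-\Gamma$. Thus $\Phi$ is 1-Lipschitz.

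By averaging over $\zeta\in[0,k^{-2}]$, choose $\zeta$ such that

$$\operatorname{Leb}\{x\in[0,X_J]:|\Phi(x)-\zeta|<g\}\le2gk^3.\tag{20}$$

Put $F'=\Phi-\zeta$ on $(-\infty,X_J]$. With $X^*=X_J+1+H/g$, extend it by

$$F'(x)=\max\big\{\min\{x-X_J-\Gamma-\zeta,\,-g\},\ x-X^*-g\big\},\qquad x\ge X_J.$$

Then $F'$ is 1-Lipschitz. It is at most $-g$ on $[X_J-\varrho,X^*]$ and at least $-g$ on $[X_J+1,\infty)$.

We check the initial gap. On $[0,X_J]$, the function $\Phi$ differs from the relevant $R_j$ by at most $2\Gamma$, and only within distance $2\Gamma$ of $\Sigma$. By (4), the total loss relative to the linear tilts is at most

$$3JT_m+2\Gamma(J+1)(\varrho+4\Gamma)+\zeta X_J=o(1).$$

Hence $F\ge-o(1)$ on $[0,X_J]$, and $F(X_J)\ge H-o(1)$. To the right of $X_J$, the function falls by at most $\Gamma+\zeta+H+g^2/2=H+o(1)$. To the left of zero it is positive. Therefore $F(0)-\inf F=o(1)\le D$.

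**Step 3: SGD reaches the final slope.** Apply Step 1 successively on three kinds of time interval.

1. *From time $0$ to $m$,* use $R(x)=x$ and $\pi=0$. Each auxiliary iterate is a centered Gaussian with variance at most $2T_0$. It lies below $-r$ with probability at most $e^{-r^2/(4T_0)}\le e^{-r}$.

2. *During block $I_j$,* use $R_j$, and let $\pi$ move linearly from $X_{j-1}-jr$ to $X_j-jr$. We have $F'\le R_j$ on $[X_{j-1}-\varrho,X_j]$. Since $C_1(\alpha^{(j)})^{-2}\sqrt{T^{(j)}}\le1$ for large $m$, (5) with $s=r$ bounds the failure probability of each auxiliary chain by $e^{-r}$.

3. *From time $k$ to $K$,* use $R=-\Gamma$ and $\pi=X_J-(J+1)r$. Over steps of total size $\tau$, an auxiliary displacement is Gaussian with mean $\Gamma\tau$ and variance at most $2T_m\tau$. It lies below $-r$ with probability at most $\exp\big(-(r+\Gamma\tau)^2/(4T_m\tau)\big)\le e^{-\Gamma r/T_m}\le e^{-r}$.

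The conclusion on each interval supplies the initial condition for the next. The total failure probability is $O(K^2e^{-r})\le1/4$. So with probability at least $3/4$, we have $x_i\ge X_J-\varrho$ for all $k\le i\le K$.

**Step 4: SGD does not finish the descent.** Let $W_i=\sum_{l<i}\sqrt{2\alpha_lT_l}Z_l$. Monotonicity of the update map gives

$$x-\alpha_iF'(x)\le\max\{x,X_J+1\}+\alpha_ig.$$

Iterating from the last visit to $(-\infty,X_J+1]$,

$$x_i\le X_J+1+g\tau_K+2\max_{l\le K}|W_l|\qquad(i\le K).$$

Here $g\tau_K=H/(2g)$. By Kolmogorov's inequality,

$$\mathbb P\Big(\max_{l\le K}|W_l|>\frac H{4g}\Big)\le\frac{32T_0\tau_Kg^2}{H^2}=\frac{16T_0}H\le\frac14.$$

Together with Step 3, this places $x_i$ in $[X_J-\varrho,X^*]$ for all $k\le i\le K$ with probability at least $1/2$. For these $i$, we conclude that $\mathbb EF'(x_i)^2\ge g^2/2$.

**Step 5: The earlier iterates.** We have $|F'(x_0)|\ge\Gamma\ge g$. For $1\le i<k$, the last Gaussian increment bounds the density of $x_i$ by $(\alpha_kT_k)^{-1/2}\le k^2$.

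The set $\{|F'|<g\}$ consists of the set in (20) and the interval $(X^*,X^*+2g)$. So $x_i$ lies in it with probability at most $4gk^5\le1/2$. Again $\mathbb EF'(x_i)^2\ge g^2/2$.

Therefore $\mathcal E(K)\ge g^2/2=H/(4\tau_K)$. ∎

## Appendix D. Proof of Theorems 2 and 3

**Sufficiency.** Schedule (7) satisfies Assumption 3, since $2(1+1/t)^{-a}\ge1$ for $t\ge2a$. Its temperature in stage $t$ is $O(t^{-b}2^{-t})$.

Apply Theorem 1 conditionally at the start of each stage. The expected objective increases during stage $t$ by at most

$$O\big(t^{-4a-b}\log^C(et)+t2^{-t}\big).$$

These bounds are summable when $4a+b>1$. Hence $\mathbb EF-\inf F$ is at most a constant $D'$ at the start of every stage, uniformly in $F$ and $x_0$.

Summing (2) over stage $t$ bounds its average expected squared gradient by

$$2D'2^{-t}+O(t^{-b}2^{-t})=O(2^{-t}).$$

Through that stage, the schedule uses $O(t^a2^t)$ iterations and $O(t^b4^t)$ samples. It therefore attains $(a,b)$.

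Taking $a=0$ gives a constant step-size schedule that attains $(0,b)$ for each $b>1$. That schedule also attains $(a,b)$ for every $a\ge0$.

**Necessity.** Suppose that a schedule attains $(a,b)$. Suppose also that either $4a+b\le1$, or the step-size is constant and $b\le1$.

For all large $j$ there is $k_j$ with

$$\mathcal E(k_j)\le2^{-j},\qquad k_j\le Cj^a2^j,\qquad N_{k_j}\le Cj^b4^j.\tag{21}$$

Put $\sigma_0=D/8$. Proposition 2 gives $k_j\ge\tau_{k_j}\ge\sigma_02^j$ and $T_{k_j}\le2^{-j}$ for large $j$.

*The schedule is regular.* Given a large $i$, take the least $j$ with $\sigma_02^j\ge2i$. Then

$$\sigma_02^j\le\tau_{k_j}\le i+\alpha_ik_j,$$

so $\alpha_i\ge c(\log i)^{-a}$. Also $n_i\le N_{k_j}=O(i^2\log^bi)$, which gives $T_i\ge i^{-3}$. Taking instead the largest $j$ with $Cj^a2^j\le i$ gives $T_i\le2^{-j}=O(i^{-1}\log^ai)$. This proves (6).

*A bound that improves itself.* Fix a large integer $\Lambda$. Let $\mathsf P(J,\sigma)$ be the statement

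$$\tau_{k_j}\ge\sigma2^j\quad\text{for all }J\le j\le\Lambda J.$$

We claim that, for all $\sigma\ge\sigma_0$ and all $J\ge J_0(\Lambda)$,

$$\mathsf P(J,\sigma)\ \Longrightarrow\ \mathsf P\big(61\Lambda J,\ 2\sigma^2/\sigma_0\big).\tag{22}$$

Below, $c$ denotes positive constants independent of $\Lambda$, $J$ and $\sigma$.

Assume $\mathsf P(J,\sigma)$. For $J\le j\le\Lambda J$, let $t_j$ be the first time at which $\tau_{t_j}\ge\sigma2^j$. Then $\sigma_02^j\le t_j\le k_j$. For $j>J$, the step-sizes in $[t_{j-1},t_j)$ sum to at least $\sigma2^{j-1}-1\ge\sigma2^{j-2}$. On this interval, Hölder's inequality and (21) give

$$\sum\frac{\alpha_i^6}{n_i}\ge\frac{(\sum\alpha_i)^6}{k_j^4N_{k_j}}\ge\frac{c\sigma^6}{j^{4a+b}}.$$

If the step-size is a constant $\alpha$, Cauchy–Schwarz gives instead

$$\sum\frac{\alpha_i^6}{n_i}\ge\frac{\alpha^4(\sum\alpha_i)^2}{N_{k_j}}\ge\frac{c\sigma^2}{j^b}.$$

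Since $\sigma\ge\sigma_0$, in either case the sum is at least $c\sigma^2/j$.

Take $m=t_J$ and $k=t_{\Lambda J}$ in Proposition 3. Summing over $j$ gives $H\ge c\sigma^2\log\Lambda$, which exceeds $64T_0$ when $\Lambda$ is large. Let $K=k_j$ for any $j\in[61\Lambda J,\,61\Lambda^2J]$. For large $J$,

$$k\le4^{\Lambda J},\qquad K\ge\sigma_02^{61\Lambda J}\ge k^{30},\qquad\log K=O(\Lambda^2J)\le(\log m)^2.$$

Proposition 3 and (21) now give $2^{-j}\ge H/(4\tau_{k_j})$, that is,

$$\tau_{k_j}\ge c\sigma^2(\log\Lambda)\,2^j.$$

Choosing $\Lambda$ with $c\log\Lambda\ge2/\sigma_0$ proves (22).

*The contradiction.* The statement $\mathsf P(J_0,\sigma_0)$ holds for large $J_0$. Iterating (22) yields $\mathsf P(J_s,\sigma_s)$ with

$$J_s=(61\Lambda)^sJ_0,\qquad\sigma_s=\sigma_0\,2^{2^s-1}.$$

But $\tau_k\le k$ and (21) force $\sigma_s\le CJ_s^a$. The left side is doubly exponential in $s$, while the right side is at most exponential. This contradiction proves both theorems. ∎
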